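# A Short Proof of the Dynamic Regret Bound for Online Partitions in Additively Separable Hedonic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In online learning of partitions, a *learner* repeatedly divides agents into at most $k$ coalitions before seeing their preferences. The main theorem of Cohen and Agmon [2024] states that a randomized rounding of online gradient descent has the optimal dynamic regret bound $\mathcal I^T+O(\mathcal S_\star^T)$, where $\mathcal I^T$ is the *interaction term* and $\mathcal S_\star^T$ is the *path-length*. For the same mechanism and every step size, we give an elementary proof of the stronger bound $\mathcal I^T$. The proof shows that the gradient iterates never leave their starting point, and then applies one inequality to each pair of agents. We prove optimality up to a constant factor by showing that every learner can be forced to incur regret $(\mathcal I^T+\mathcal S_\star^T)/4$. Neither argument uses an outside result.

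## 1 Introduction

A coach splits the players who attend each practice into a few squads. She learns who works well with whom only when the session is over, and by the next one both attendance and relationships may have changed. Over a season, she would like to lose little against a coach who always knows the best squads in advance.

Cohen and Agmon [2024] model this task as online learning in *additively separable hedonic games*, where the coach's loss is her *dynamic regret*. Their mechanism maintains a fractional partition by gradient descent and rounds it at random. Their Theorem 4, which they identify as their main technical contribution, says that for every input sequence and every step size $\eta=1/(2L)$ with $L>0$, the mechanism has the optimal regret bound

$$\mathbb E[\mathcal R^T]\le \mathcal I^T+O(\mathcal S_\star^T). \tag{1}$$

Their argument first compares the rounded cost with a fractional cost. It then bounds the fractional regret through Lagrangian duality, a subgradient lemma, convexity, smoothness and a tracking theorem of Yang *et al.* [2016].

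We replace this chain with one observation. At the uniform fractional partition, the update treats all coalitions alike, so the projection cancels it. The mechanism thus draws a uniformly random assignment in every round. For such an assignment, the interaction term pays for the regret one pair of agents at a time. This gives (1) ***without the path-length term***, and a random-sign argument gives a matching lower bound (Theorem 1).

The proof also leads to two corrections. First, the fractional regret bound from which (1) was originally derived fails on a two-agent example, so our proof closes a gap (Remark 1). Second, the original proof sketch asserts that $\mathcal I^T+O((\mathcal S_\star^T)^\psi)$ is unattainable for $\psi\in(0,1)$. Read literally, this is refuted by our upper bound. Remark 2 gives the forms of that assertion that do hold.

## 2 Related Work

Hedonic games go back to Drèze and Greenberg [1980], and we work with the additively separable class studied by Bogomolnaia and Jackson [2002]. The closest work to ours is that of Cohen and Agmon [2024], to whom the model, the algorithm, the rounding mechanism and the interaction term are all due. Our comparisons refer to the statements and proof sketches in their proceedings paper, as we have not seen its supplement. Their subsequent work concerns Nash stability under limited feedback [Cohen and Agmon, 2025]. We know of no other proof of (1).

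Online gradient descent and path-length bounds come from *online convex optimization* [Zinkevich, 2003]. Yang *et al.* [2016] bound dynamic regret linearly in the path-length for smooth convex losses whose gradients vanish at a minimizer. Their Proposition 1 derives lower bounds from fresh random signs in each round, and our Lemma 1 adapts this standard device to partitions.

Our upper bound ends with the folklore calculation for *maximum $k$-cut*: a uniformly random assignment separates each pair with probability $1-1/k$ (see [Alon and Spencer, 2016, Chapter 2] for $k=2$). Our contribution is to show that the mechanism of Cohen and Agmon is exactly this assignment, and that their interaction term is exactly the error bound that the calculation gives.

## 3 Online Learning in Hedonic Games

We recall the problem called *$k$-Online Partitions* ($k$-OP). There is a set $N=[n]$ of agents and an integer $k$ with $2\le k\le n$. Each round $t\in[T]$ has three steps:

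1. A nonempty set $N^t\subseteq N$ of agents arrives.
2. The learner, who may randomize, chooses a partition $\pi^t$ of $N^t$ into at most $k$ coalitions of any sizes.
3. The *disutilities* $\mathbf d^t$ are revealed: a real number $d_i^t(j)$ for each ordered pair of distinct agents $i,j\in N^t$.

Disutilities may be asymmetric and of either sign. The *input* $(N^t,\mathbf d^t)_{t\in[T]}$ is an arbitrary fixed sequence, and Remark 3 treats adaptive adversaries. In round $t$, the sum $\sum_{i\ne j}$ runs over ordered pairs of distinct agents in $N^t$.

Writing $\pi(i)$ for the coalition of agent $i$, the *social cost* of a partition $\pi$ is

$$\mathrm{sc}(\pi,\mathbf d^t)=\sum_{i\ne j}\mathbb 1_{\pi(i)=\pi(j)}\,d_i^t(j).$$

Let $\pi_\star^t$ minimize this cost among partitions of $N^t$ into at most $k$ coalitions. The *dynamic regret* and the *total weight* of the input are

$$\mathcal R^T=\sum_{t=1}^T\big[\mathrm{sc}(\pi^t,\mathbf d^t)-\mathrm{sc}(\pi_\star^t,\mathbf d^t)\big],\qquad V^T=\sum_{t=1}^T\sum_{i\ne j}|d_i^t(j)|.$$

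## 4 Hardness of Attaining Low Dynamic Regret

We start with the negative result behind optimality. It places no limit on the learner's running time.

**Lemma 1.** *For any learner and any input, the signs of the disutilities can be changed so that $\mathbb E[\mathcal R^T]\ge V^T/2$.*

*Proof.* Draw independent uniform signs $s_i^t\in\{-1,1\}$, and replace $d_i^t(j)$ by $-s_i^ts_j^t\,|d_i^t(j)|$. The partition $\pi^t$ is independent of the signs of round $t$, so its expected cost is $0$.

Splitting $N^t$ by sign is feasible because $k\ge2$. In this split, a pair $(i,j)$ is together with probability $1/2$, and it then contributes $-|d_i^t(j)|$. The expected regret, averaged over the signs, is therefore at least $V^T/2$. Some fixed choice of signs attains at least the average. □

## 5 Fractional Online Partitions

We now state the relaxation and the algorithm of Cohen and Agmon [2024]. Let $\Delta_k$ be the probability simplex in $\mathbb R^k$, and let $\mathbf u=(1/k,\dots,1/k)$. A *fractional partition* $\mathbf y^t$ gives each agent $i\in N^t$ a vector $\mathbf y_i^t\in\Delta_k$. Its *fractional social cost* $\mathrm{fsc}(\mathbf y^t,\mathbf d^t)$ is the value of

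$$\begin{aligned}\min_{\mathbf x^t}\quad&\sum_{i\ne j}\sum_{\ell\in[k]}\mathbb 1_{x_{i,\ell}^t>0}\;x_{j,\ell}^t\,d_i^t(j)\\ \text{s.t.}\quad&\sum_{\ell\in[k]}x_{i,\ell}^t=1,\qquad 0\le x_{i,\ell}^t\le y_{i,\ell}^t\qquad\forall i\in N^t,\ \ell\in[k].\end{aligned}\tag{2}$$

Given the solution $\mathbf x^t$, the algorithm takes its update direction from

$$\begin{aligned}\max_{\lambda,\mu,\gamma\ge0}\quad&\sum_{i\in N^t}\lambda_i-\sum_{i\in N^t}\sum_{\ell\in[k]}\mu_{i,\ell}\,y_{i,\ell}^t\\ \text{s.t.}\quad&\sum_{j\in N^t\setminus\{i\}:\,x_{j,\ell}^t>0}d_j^t(i)+\mu_{i,\ell}=\lambda_i+\gamma_{i,\ell}\qquad\forall i\in N^t,\ \ell\in[k].\end{aligned}\tag{3}$$

These are programs (3) and (4) of their paper. We use them only as definitions, and assume no duality between them.

**Algorithm 1: Online Gradient Descent** [Cohen and Agmon, 2024]

> **Input:** a step size $\eta>0$.
>
> Set $\mathbf z_i=\mathbf u$ for every $i\in N$. In each round $t$:
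>
> 1. Play $\mathbf y_i^t=\mathbf z_i$ for every $i\in N^t$.
> 2. After seeing $\mathbf d^t$, find an optimal solution $\mathbf x^t$ of (2), and then an optimal solution $(\lambda,\mu,\gamma)$ of (3).
> 3. For every $i\in N^t$, put $\mathbf g_i=(-\mu_{i,\ell})_{\ell\in[k]}$, and replace $\mathbf z_i$ by the Euclidean projection of $\mathbf y_i^t-\eta\mathbf g_i$ onto $\Delta_k$. Absent agents keep their vectors.

**Lemma 2.** *For every input, every $\eta>0$ and every choice of optimal solutions, Algorithm 1 has $\mathbf x_i^t=\mathbf y_i^t=\mathbf u$ for all $t\in[T]$ and $i\in N^t$.*

*Proof.* In (2), we have $\mathbf x_i^t\le\mathbf y_i^t$ coordinatewise, and both vectors sum to $1$. Hence $\mathbf x^t=\mathbf y^t$.

By induction, suppose that every $\mathbf z_i$ equals $\mathbf u$ at the start of round $t$. Then every $x_{j,\ell}^t$ is positive, so the constraints of (3) read

$$c_i+\mu_{i,\ell}=\lambda_i+\gamma_{i,\ell},\qquad\text{where } c_i=\sum_{j\in N^t\setminus\{i\}}d_j^t(i).$$

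Substituting for $\mu$ turns the objective into $\sum_i c_i-\frac1k\sum_{i,\ell}\gamma_{i,\ell}$. The choice $\gamma=0$ is feasible, with $\lambda_i=\max(c_i,0)$ and $\mu_{i,\ell}=\max(-c_i,0)$. Thus every optimal solution has $\gamma=0$, and $\mu_{i,\ell}=\lambda_i-c_i$ does not depend on $\ell$.

So $\mathbf g_i$ is a multiple of $(1,\dots,1)$, which is orthogonal to the hyperplane containing $\Delta_k$. The projection of $\mathbf u-\eta\mathbf g_i$ onto $\Delta_k$ is therefore $\mathbf u$. □

**Remark 1. (The Fractional Regret)** *Let $n=k=2$, with both agents present and $d_1^t(2)=d_2^t(1)=1$ in every round. The uniform fractional partition has fractional cost $2$, while separating the agents costs $0$. By Lemma 2, Algorithm 1 has fractional regret $2T$ against an optimal comparator that never moves. Theorems 2 and 3 of Cohen and Agmon [2024], which bound this regret by $O(\sqrt T)$ and $O(\mathcal S_\star^T)$, thus fail as stated. Indeed, $\mathrm{fsc}$ is not convex: the uniform point is the midpoint of the two separating assignments. Our proof needs no bound on the fractional regret.*

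## 6 Randomized Rounding for $k$-OP

The main theorem concerns the following learner.

**Mechanism 1. (Randomized Rounding)** [Cohen and Agmon, 2024] *Run Algorithm 1. In round $t$, form $\pi^t$ by placing each agent $i\in N^t$ in coalition $\ell$ with probability $y_{i,\ell}^t$, independently across agents and rounds.*

The *interaction term* of an input is computed from the iterates of Algorithm 1:

$$\mathcal I^T=\sum_{t=1}^T\sum_{i\ne j}\sum_{\ell\in[k]}\Big|\big[y_{i,\ell}^ty_{j,\ell}^t-\mathbb 1_{x_{i,\ell}^t>0}\,x_{j,\ell}^t\big]\,d_i^t(j)\Big|.$$

The *path-length* is $\mathcal S_\star^T=\sum_{t=2}^T\|\mathbf y_\star^t-\mathbf y_\star^{t-1}\|_2$, where $\mathbf y_\star^t$ minimizes $\mathrm{fsc}(\cdot,\mathbf d^t)$. Minimizers are not unique, since coalitions can be relabeled, so we keep the previous minimizer whenever it is still optimal. This convention matters only in part (b) below.

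**Theorem 1.** *Let $2\le k\le n$.*

*(a) For every input and every $\eta>0$, Mechanism 1 satisfies*

$$\mathbb E[\mathcal R^T]\le\mathcal I^T=\Big(1-\frac1k\Big)V^T.$$

*In particular, it satisfies (1).*

*(b) The bound is **optimal** up to a constant factor. For every learner and every $B\in[T]$, there is an input with disutilities in $\{-1,0,1\}$ on which $\mathcal S_\star^T\le V^T=n(n-1)B$ and*

$$\mathbb E[\mathcal R^T]\ge\frac{V^T}2\ge\frac{\mathcal I^T+\mathcal S_\star^T}4.$$

*Proof.* (a) By Lemma 2, each summand of $\mathcal I^T$ equals $(1/k-1/k^2)\,|d_i^t(j)|$. Summing gives $\mathcal I^T=(1-1/k)V^T$.

Again by Lemma 2, two distinct agents share a coalition of $\pi^t$ with probability $1/k$. Let $q_{ij}^t$ be $1$ if they share a coalition of $\pi_\star^t$, and $0$ otherwise. As $k\ge2$, we have $|1/k-q|\le1-1/k$ for every $q\in[0,1]$. Hence

$$\mathbb E[\mathcal R^T]=\sum_{t=1}^T\sum_{i\ne j}\Big(\frac1k-q_{ij}^t\Big)d_i^t(j)\le\Big(1-\frac1k\Big)V^T=\mathcal I^T.\tag{4}$$

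(b) Let all $n$ agents be present in every round, with all disutilities equal to $1$ in the first $B$ rounds and $0$ afterwards. Changing signs as in Lemma 1 gives an input with $V^T=n(n-1)B$ and $\mathbb E[\mathcal R^T]\ge V^T/2$.

Fractional minimizers exist on this input. Indeed, the objective of (2) gives each $d_i^t(j)$ a coefficient in $[0,1]$, and the split by sign collects every negative disutility and no positive one. The minimizer stops moving after round $B$. Each earlier move has length at most $\sqrt{2n}\le n(n-1)$, because $\Delta_k$ has diameter $\sqrt2$. Thus $\mathcal S_\star^T\le V^T$. Since $\mathcal I^T\le V^T$ by (a), the last inequality follows. □

**Remark 2. (The Meaning of Optimality)** *The original proof sketch makes two optimality claims. The first is that sublinear regret is impossible when the path-length is unrestricted. This is part (b) with $B=T$.*

*The second is that, for path-length $o(T)$ and $\psi\in(0,1)$, no learner attains $\mathcal I^T+O((\mathcal S_\star^T)^\psi)$. Fix $n$ and $k$, and take $B=\lceil\sqrt T\rceil$ in (b). Then $\mathcal S_\star^T=o(T)$ and $(\mathcal S_\star^T)^\psi=o(V^T)$, while the regret is at least $V^T/2=\frac{k}{2(k-1)}\mathcal I^T$. So no learner attains*

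$$c\,\mathcal I^T+O\big((\mathcal S_\star^T)^\psi\big)\qquad\text{for any constant } c<\frac{k}{2(k-1)}.$$

*For $k=2$, this covers every $c<1$. The case $c=1$, which is the literal claim, is false by part (a). One could instead evaluate the interaction term on the integral partitions that a learner plays. It then vanishes, and the claim becomes the case $c=0$, which we have just proved.*

**Remark 3. (Other Comparators and Adversaries)** *Inequality (4) needs only $q_{ij}^t\in[0,1]$. It therefore also bounds the regret against the fractional social cost of any sequence of fractional partitions.*

*If the adversary adapts to earlier rounds, conditioning on the past in (4) gives $\mathbb E[\mathcal R^T]\le\mathbb E[\mathcal I^T]$. If it also sees the realized $\pi^t$ before choosing $\mathbf d^t$, we still have $\mathcal R^T\le V^T\le2\mathcal I^T$, but (1) is false. To see this, let $n=k=2$, and set both disutilities to $1$ when the agents are together and to $0$ otherwise. Then $\mathbb E[\mathcal R^T]=T=2\,\mathbb E[\mathcal I^T]$, although one fixed partition is optimal throughout.*

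## 7 Conclusions and Future Work

We proved the dynamic regret bound of Cohen and Agmon [2024] for their mechanism, removed its path-length term, and matched it from below up to a constant factor. The proof shows that the guarantee comes from random assignment alone. In fact, running Mechanism 1 with two coalitions is feasible for every $k\ge2$ and has expected regret at most $V^T/2$. By Lemma 1, this is the exact minimax regret for any prescribed arrivals and disutility magnitudes.

The interaction term grows linearly in $T$ even when a single nonzero game is repeated. A natural next step is to find an efficient learner, together with a suitable regularity measure, that benefits from slowly changing preferences.
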